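\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[a4paper,margin=2.6cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\smax}{\mathrm{smax}}
\newcommand{\eps}{\varepsilon}

\title{How local can the Lipschitz constant be\\ in composite convex optimization?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of a smooth convex function $f$ over a known closed convex set $C\subseteq\rr^n$, starting within distance $R$ of a solution $x^*$. The complexity bounds of Lu and Mei use a Lipschitz constant of $\nabla f$ on the feasible part of a ball about $x^*$ that contains the starting point. We ask whether a smaller ball suffices. Suppose that all feasible points within distance $\rho$ of $x^*$ are $\eps/2$-optimal. For $C=\rr^n$, it is known that $\cO((R/\rho)^2)$ first-order queries then yield an $\eps$-optimal point, regardless of $n$ and of the global Lipschitz constant $L$ of $\nabla f$. We show that this fails under constraints. For every fixed $\rho/R<1$, there is a polytope on which every randomized method needs $\Omega(\min\{n,\sqrt{LR^2/\eps}\})$ queries, even if $f$ is zero, or a small multiple of $\|x-x^*\|^2$, on the feasible part of the ball. For the nonnegative orthant with the origin as starting point, we prove that the complexity is $\Theta((R/\rho)^3\log\log\min\{n,LR^2/\eps\})$, provided that $\rho\le R/10$ and the minimum exceeds a threshold depending on $R/\rho$. The upper bound is attained by a new deterministic method that applies to every box.
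\end{abstract}

\section{Introduction}

We consider the composite problem
\begin{equation}\label{prob}
F^*=\min_x\ \{F(x):=f(x)+P(x)\},
\end{equation}
where $P$ is the indicator function of a closed convex set $C=\dom(P)\subseteq\rr^n$, and $f$ is convex with a locally Lipschitz continuous gradient on $C$. We place the starting point at the origin. Thus $0\in C$, and we assume that an optimal solution $x^*$ satisfies $\|x^*\|\le R$.

Lu and Mei \cite{LM} proved that an accelerated proximal gradient (APG) method with backtracking solves \eqref{prob}, for general $P$, without a global Lipschitz constant. Their rates \cite[Theorems 2 and 3]{LM} are the classical accelerated ones, with the Lipschitz constant measured on a set $\widehat{\mathcal S}=\dom(P)\cap B(x^*,\widehat R)$. The radius $\widehat R$ is at least the initial distance $\|x^*\|$, and it approaches this distance as the initial step size tends to zero. For a rapidly growing $f$, such as a polynomial of high degree on the nonnegative orthant, this constant can be much larger than the constant near $x^*$. It is therefore natural to ask whether the ball can be made smaller than the initial distance, possibly at the price of acceleration.

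We express regularity on a smaller ball, of radius $\rho\le R$, by the condition
\begin{equation}\label{local}
f(x)\le F^*+\eps/2\qquad\forall x\in C\cap B(x^*,\rho).
\end{equation}
If $\nabla f$ is $L_r$-Lipschitz continuous on $C\cap B(x^*,r)$, then \eqref{local} holds with
\begin{equation}\label{rho}
\rho=\min\Big\{R,\ r,\ \frac{\eps}{4\|\nabla f(x^*)\|},\ \sqrt{\frac{\eps}{2L_r}}\Big\}.
\end{equation}

When $C=\rr^n$, the answer is positive. Under \eqref{local}, the normalized gradient method finds an $\eps$-optimal point in $\cO((R/\rho)^2)$ iterations, however $f$ behaves elsewhere \cite{Shor,Nes04,Gri}. Further adaptive guarantees for unconstrained problems, and some lower bounds, can be found in \cite{FMVS,GTD,KM,Ora}. The projected normalized gradient method has the same guarantee for every $C$ if \eqref{local} holds on the \emph{whole} ball $B(x^*,\rho)$, including its infeasible points.\footnote{In an arXiv version of \cite{Gri}, the growth bound is written for feasible points only, but the proof applies it at a point that need not be feasible. Theorems \ref{thm:poly} and \ref{thm:orth} below show that the restriction to feasible points is not sufficient for any method.} In \cite{LM}, however, regularity is measured on $\dom(P)$ only.

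The known lower bounds do not decide this case. Those in \cite{NY,GN,BGP,Log} concern classes defined by global constants, and their instances are not required to satisfy \eqref{local} with $\rho$ comparable to $R$. In fact, Theorem \ref{thm:box} shows that instances on a cube requiring $\Omega(n)$ queries cannot do so for large $n$. We are not aware of an earlier lower bound under \eqref{local} that grows with $n$ or with the global Lipschitz constant $L$ of $\nabla f$ when $R/\rho$ is fixed.

Our contributions are the following.
\begin{itemize}
\item For every fixed $\rho/R<1$, we construct a polytope on which every randomized method needs $\Omega(\min\{n,\sqrt{LR^2/\eps}\})$ queries. This holds although the polytope is known and $f$ is zero, or a small multiple of $\|x-x^*\|^2$, on $C\cap B(x^*,\rho)$. Hence, for general $P$, the ball in \cite{LM} cannot be shrunk to $0.99$ times the initial distance in any dimension-free bound, accelerated or not.
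\item When $C$ is a box, we give a deterministic method that needs $\cO((R/\rho)^5+(R/\rho)^3\log\log\Gamma)$ queries under \eqref{local}. Here $\Gamma$ is essentially $\min\{n,GR/\eps\}$, and $G$ bounds $\|\nabla f\|$ on $C\cap B(0,2R)$.
\item For $C=\rr^n_+$, we show that both the double logarithm and the exponent $3$ are necessary. The complexity is $\Theta((R/\rho)^3\log\log\min\{n,LR^2/\eps\})$ when $\rho\le R/10$ and the minimum is sufficiently large in terms of $R/\rho$.
\end{itemize}

Our hard functions are smoothed maxima of shifted affine functions, as in \cite{NY,GN}. Hiding random pieces from a randomized method is standard (see \cite{WS}), as is the use of a radial term against distant queries (see \cite{Rud}). The closest precedent for the probabilistic part of Theorem \ref{thm:poly} is \cite{Log}, where random shifts give randomized lower bounds in dimension linear in the number of queries. The weight update in our method resembles the Soft-Bayes update \cite{OLL}. The new ingredients are two ways of using the constraints to keep every hard piece away from a large ball, and the matching analysis for boxes.

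Subsection \ref{sec:not} fixes the notation and the oracle model. Section \ref{sec:poly} treats general polytopes, and Section \ref{sec:box} treats boxes and the orthant. The proofs are collected in Section \ref{sec:proof}, and Section \ref{sec:end} lists what remains open.

\subsection{Notation and terminology}\label{sec:not}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $B(x,r)$ for a closed ball, $\Pi_\Omega$ for the projection onto $\Omega$, and $[k]=\{1,\dots,k\}$. Logarithms are natural. For $S\subseteq[n]$, the vector $x_S$ agrees with $x$ on $S$ and is zero elsewhere, $x(S)=\sum_{i\in S}x_i$, and $\mathbf 1_S$ is the indicator vector of $S$. A \emph{box} is a product of closed intervals, bounded or not. As in \cite{LM}, $x$ is an \emph{$\eps$-gap solution} if $F(x)-F^*\le\eps$, and an \emph{$\eps$-residual solution} if $\dist(0,\partial F(x))\le\eps$.

A \emph{query} at $x$ returns $f(x)$ and $\nabla f(x)$. A \emph{method} chooses each query as a measurable function of the earlier answers and a random seed. It knows $C$ and all numerical parameters, it may query infeasible points, and all other computations, including projections, are free. Its output counts as a query. The \emph{complexity} of a class of problems is the least $T$ such that some method, on every problem of the class, has an $\eps$-gap solution among its first $T$ queries with probability at least $1/2$.

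\section{A lower complexity bound for optimization over a polytope}\label{sec:poly}

Both of our lower bounds take the following form.

\begin{defi}\label{def:hard}
Let $L,R,\rho,\eps>0$ with $\rho\le R$. A closed convex set $C\ni0$ is called $T$-hard if, for every $\mu\in[0,\eps/(15R^2)]$ and every method, there are $f:\rr^n\to\rr$ and $x^*\in C$ with $\|x^*\|=R$ such that
\begin{enumerate}[label=(\alph*)]
\item $f-\frac\mu2\|\cdot\|^2$ is convex and $\nabla f$ is $L$-Lipschitz continuous on $\rr^n$;
\item $f(x)=\frac\mu2\|x-x^*\|^2$ and $\nabla f(x)=\mu(x-x^*)$ for all $x\in C\cap B(x^*,\rho)$;
\item with probability at least $3/4$, one has $f>\eps$ at each of the first $T$ queries.
\end{enumerate}
\end{defi}

By (a) and (b), $x^*$ is optimal, $F^*=0$, and \eqref{local} holds. If $\mu>0$, then $x^*$ is the only optimal solution. On the event in (c), no query is an $\eps$-gap solution, and no query lies in $C\cap B(x^*,\rho)$.

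The next theorem is proved in Subsection \ref{sec:pf1}.

\begin{thm}\label{thm:poly}
For every $\eta\in(0,1)$ there is $c_\eta>0$ with the following property. If $L,R,\eps>0$, $\rho=(1-\eta)R$, and $T$ is a positive integer with
\[
T\le c_\eta\min\big\{n,\sqrt{LR^2/\eps}\big\},
\]
then there is a $T$-hard polytope $C\subseteq B(0,R)$ in $\rr^n$.
\end{thm}

\begin{rem}\label{rem:poly}
(i) For fixed $\eta$, the bound is tight. APG methods need $\cO(\sqrt{LR^2/\eps})$ queries; on these instances this follows from \cite[Theorem 2]{LM}. The center-of-gravity method \cite{NY} on $D=C\cap B(0,R)$ needs $\cO(n\log(2R/\rho))$ queries. Indeed, by \eqref{local}, the set $x^*+\frac{\rho}{2R}(D-x^*)$ survives every cut made at a point that is not an $\eps$-gap solution.

(ii) Every $x\in C$ satisfies $F(x)-F^*\le2R\,\dist(0,\partial F(x))$. Taking $\eps=2R\eps'$ shows that an $\eps'$-residual solution requires $\Omega(\min\{n,\sqrt{LR/\eps'}\})$ queries on such instances.

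(iii) For $\mu=\eps/(15R^2)$, the function $f$ is $\mu$-strongly convex and has condition number $1$ on $C\cap B(x^*,(1-\eta)R)$. Nevertheless, reaching this set takes $\Omega(\min\{n,\sqrt{L/\mu}\})$ queries.
\end{rem}

\section{Complexity of optimization over a box}\label{sec:box}

In this section $C$ is a box containing the origin. We first present a method, and then a matching lower bound for the orthant.

\subsection{A first-order method for problem \eqref{prob} over a box}\label{sec:alg}

Near the boundary of $C$, the gradient may have very large components that carry little information, and these defeat the normalized gradient method. Algorithm \ref{alg} maintains a box $Q^t\subseteq C$ and moves its query slightly toward the center of $Q^t$. Gradient components that are large relative to the sides of $Q^t$ are left out of the gradient step and are used to lengthen those sides. We state the method for $R=1$. In general, it is applied to $x\mapsto f(Rx)$ on $C/R$, with $\rho/R$ in place of $\rho$.

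\begin{algorithm}[H]
\caption{A truncated gradient method for problem \eqref{prob} over a box}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\eps>0$ and $\rho\in(0,1]$. Set $\lambda=\rho/5$, $\beta=\lambda^3/192$, $K=24/\beta$, $\gamma=\lambda/(2K)$, $z^1=0$ and $p^1=(1/n,\dots,1/n)$.
\FOR{$t=1,2,\dots$}
\STATE Let $w^t$ be the center and $d_1^t,\dots,d_n^t$ the half side lengths of the box
\[
Q^t=\Big\{x\in C:\ |x_i|\le\max\big\{|z_i^t|,\sqrt{p_i^t}\big\}\ \ \forall i\Big\}.
\]
\STATE Query $x^t=(1-\lambda)z^t+\lambda w^t$. Stop if $\nabla f(x^t)=0$. Otherwise set
\begin{equation}\label{def-g}
g^t=\frac{\nabla f(x^t)}{\eps+\max_{y\in C\cap B(0,2)}\langle\nabla f(x^t),y-w^t\rangle},\qquad
\bar g^t_i=\begin{cases}g_i^t&\text{if }|g^t_i|\le Kd_i^t,\\0&\text{otherwise.}\end{cases}
\end{equation}
\STATE Update
\begin{equation}\label{update}
z^{t+1}=\Pi_{C\cap B(0,1)}(z^t-\gamma\bar g^t),\qquad
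p_i^{t+1}=(1-\beta)p_i^t+\frac\beta2\Big(|g_i^t|d_i^t+\frac{(g_i^t)^2}{\|g^t\|^2}\Big).
\end{equation}
\ENDFOR
\end{algorithmic}
\end{algorithm}

Whenever the method is stopped, it returns the query with the smallest value of $f$. Its complexity is given below and proved in Subsection \ref{sec:pf2}.

\begin{thm}\label{thm:box}
Let $C\ni0$ be a box, let $\|x^*\|\le R$, and suppose that \eqref{local} holds with $0<\rho\le R$. Put
\[
G=\max_{x\in C\cap B(0,2R)}\|\nabla f(x)\|,\qquad \Gamma=\max\big\{16,\min\{n,GR/\eps\}\big\}.
\]
Then Algorithm \ref{alg} queries an $\eps$-gap solution within
\[
c_1\big((R/\rho)^5+(R/\rho)^3\log\log\Gamma\big)
\]
iterations, where $c_1$ is an absolute constant.
\end{thm}

\begin{rem}
(i) The method needs $R$, $\rho$ and $\eps$, but neither $G$ nor any Lipschitz constant. For merely convex $f$, with $\rho$ as in \eqref{rho}, its dependence on $\eps$ is worse than that of APG methods. The gain is in the dependence on the behavior of $f$ away from $x^*$.

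(ii) For $\mu$-strongly convex $f$, the two can be combined. Let $\nabla f$ be $L_r$-Lipschitz continuous on $C\cap B(x^*,r)$, with $L_r\ge\mu>0$. Use Algorithm \ref{alg} to find a $(\mu r^2/16)$-gap solution $\bar x$, so that $\|\bar x-x^*\|^2\le r^2/8$. Start \cite[Algorithm 2]{LM} at $\bar x$ with its parameters set to $\gamma_0=1/(2L_r)$, $\alpha_0=1$, $\delta=1/2$ and $M=1$. The sets $\mathcal S$ and $\widehat{\mathcal S}$ of \cite{LM} then have radii at most $r/2$ and $3r/4$. By \cite[Theorem 3]{LM}, an $\eps'$-residual solution is found after $\cO(\sqrt{L_r/\mu}\log(2+L_rr/\eps'))$ further queries. Thus, on a box, the behavior of $f$ outside $B(x^*,r)$ enters only through a double logarithm, in contrast with Remark \ref{rem:poly}(iii).
\end{rem}

\subsection{A matching lower bound for the nonnegative orthant}\label{sec:orth}

The second term in Theorem \ref{thm:box} cannot be improved, even by randomization. The proof is in Subsection \ref{sec:pf3}.

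\begin{thm}\label{thm:orth}
There are an absolute constant $c_2>0$ and a function $\Lambda_0$ with the following property. Let $L,R,\eps>0$ and $0<\rho\le R/10$, and suppose that $\Lambda:=\min\{n,LR^2/\eps\}\ge\Lambda_0(R/\rho)$. Then:
\begin{enumerate}[label=(\roman*)]
\item $\rr^n_+$ is $T$-hard for some $T\ge c_2(R/\rho)^3\log\log\Lambda$.
\item Consider the problems \eqref{prob} with $C=\rr^n_+$ for which $\nabla f$ is $L$-Lipschitz continuous on $\rr^n$ and \eqref{local} holds at some optimal $x^*\in B(0,R)$. This class has complexity
\[
\Theta\big((R/\rho)^3\log\log\Lambda\big),
\]
with absolute implied constants.
\end{enumerate}
\end{thm}

\section{Proof of the main results}\label{sec:proof}

Replacing $f$ by $x\mapsto f(Rx)/\eps$ and $C$ by $C/R$ turns $(L,\mu,G,\rho)$ into $(LR^2/\eps,\mu R^2/\eps,GR/\eps,\rho/R)$. We therefore assume $R=\eps=1$ throughout this section.

\subsection{Proof of the main result in Section \ref{sec:poly}}\label{sec:pf1}

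We begin with a construction used in both lower bounds. For $\tau>0$ and a vector $u$ of any length, let
\[
\smax_\tau(u)=\max_{\pi\in\Delta}\Big\{\langle\pi,u\rangle+\frac\tau2(1-\|\pi\|^2)\Big\},
\]
where $\Delta$ is the probability simplex. This function is convex and nondecreasing. It is at least $\max_ju_j$, with equality when $u$ has one entry. Its gradient is the maximizer $\pi=\Pi_\Delta(u/\tau)$, which is $1/\tau$-Lipschitz continuous in $u$.

One has $\pi_j=\max\{u_j-\nu,0\}/\tau$ for some $\nu$, and $\nu\ge\max_ju_j-\tau$ because $\pi_j\le1$. This gives the following \emph{deletion rule}: entries with $u_j\le\max_lu_l-\tau$ have $\pi_j=0$, and deleting any of them changes neither the value nor the other partial derivatives.

Fix $b\ge12$, $\tau\in(0,1/2]$ and $\mu\in[0,1/15]$. For a finite family $\cD$ of affine functions on $\rr^n$, define
\[
h(x)=2b\big(\sqrt{1+\|x\|^2}-3\big),\qquad
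\phi_\cD(x)=\frac\mu2\|x\|^2+\smax_\tau\big(h(x),(\ell(x))_{\ell\in\cD}\big).
\]

\begin{lemma}\label{lem:f}
Let $\cA$ be a finite family of affine functions with $\ell(0)\le11$ and $\|\nabla\ell\|\le b$, and let $A$ be the matrix whose rows are their gradients. Let $\|x^*\|=1$, $\ell_*(x)=\mu(1/2-\langle x^*,x\rangle)$, and $f=\phi_{\cA\cup\{\ell_*\}}$.
\begin{enumerate}[label=(\roman*)]
\item $f-\frac\mu2\|\cdot\|^2$ is convex, and $\nabla f$ is Lipschitz continuous with constant $(\|A\|^2+5b^2)/\tau$.
\item If $\|x\|\le2$ and $\ell(x)\le-1$ for all $\ell\in\cA$, then $f(x)=\frac\mu2\|x-x^*\|^2$ and $\nabla f(x)=\mu(x-x^*)$.
\item Let $\cD\subseteq\cA$. Suppose that either $\|x\|\ge7$, or
\[
v:=\max_{\ell\in\cD}\ell(x)>1\quad\text{and}\quad\ell(x)\le v-\tau\ \ \forall\ell\in\cA\setminus\cD .
\]
Then $f(x)=\phi_\cD(x)>1$ and $\nabla f(x)=\nabla\phi_\cD(x)$.
\end{enumerate}
\end{lemma}

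\begin{proof}
(i) Convexity follows because $\smax_\tau$ is convex and nondecreasing and its arguments are convex. The Jacobian of these arguments has squared norm at most $\|A\|^2+4b^2+1$. The only nonaffine argument is $h$, and $\|\nabla^2h\|\le2b$. By the chain rule, $\nabla f$ is Lipschitz continuous with constant
\[
(\|A\|^2+4b^2+1)/\tau+2b+\mu\le(\|A\|^2+5b^2)/\tau.
\]

(ii) Note that $|\ell_*|\le1/2$ on $B(0,7)$, and that $h\le-1$ on $B(0,2)$. Hence every argument other than $\ell_*(x)$ is at most $-1\le\ell_*(x)-\tau$. The deletion rule leaves $\frac\mu2\|x\|^2+\ell_*(x)=\frac\mu2\|x-x^*\|^2$.

(iii) If $\|x\|\ge7$, then $h(x)\ge b\|x\|+b$, while each affine argument is at most $b\|x\|+11$. All affine arguments can thus be deleted from both $f$ and $\phi_\cD$, and $f(x)\ge h(x)>1$. If $\|x\|<7$, then $\ell_*(x)\le1/2\le v-\tau$. So $\ell_*$ and the members of $\cA\setminus\cD$ can be deleted, and $f(x)\ge v>1$.
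\end{proof}

We next construct the polytope. Each nonzero vertex consists of a short vector that records a set $S$ and a long vector that encodes $S$. The encodings are nearly orthogonal or negatively correlated, so a feasible point can approach a vertex only by giving it a substantial weight. Set
\[
m=32T,\quad\delta=\sqrt{\frac{\eta}{32m}},\quad b=\frac{16}{\eta\delta},\quad k=\lceil98b^2\rceil,\quad k'=\lceil12k/\eta^2\rceil,\quad\tau=\frac1m.
\]
Since $b^2=8192m/\eta^3$, we can choose $c_\eta$ so that the hypothesis of Theorem \ref{thm:poly} implies
\begin{equation}\label{size}
k+k'\le n,\qquad 6b^2m\le L.
\end{equation}

\begin{lemma}\label{lem:poly}
There are unit vectors $x^S\in\rr^n$, indexed by the sets $S\subseteq[k]$ with $|S|\le8m$, such that the convex hull $C$ of these vectors and the origin satisfies
\[
x\in C\cap B(x^S,1-\eta),\ \ i\in S\quad\Longrightarrow\quad bx_i\ge4.
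\]
\end{lemma}

\begin{proof}
Draw vectors $u^S$ independently and uniformly from $\{\pm1/\sqrt{k'}\}^{k'}$. By Hoeffding's inequality, two of them have inner product greater than $\eta/2$ with probability at most $e^{-k'\eta^2/8}<4^{-k}$. There are fewer than $4^k$ pairs, so we can fix a choice with $\langle u^S,u^{S'}\rangle\le\eta/2$ for all $S\ne S'$. Let
\[
x^S=\big(\delta\mathbf 1_S,\ \sqrt{1-\delta^2|S|}\,u^S,\ 0\big)\in\rr^k\times\rr^{k'}\times\rr^{n-k-k'}.
\]
As $\delta^2|S|\le\eta/4$, these are unit vectors with $\langle x^S,x^{S'}\rangle\le3\eta/4$ for $S\neq S'$.

Write $x\in C\cap B(x^S,1-\eta)$ as a convex combination of these vectors and the origin, and let $\theta$ be the weight of $x^S$. Then
\[
\eta\le1-\|x-x^S\|\le\langle x,x^S\rangle\le\theta+3\eta/4,
\]
so $\theta\ge\eta/4$. The first $k$ coordinates of all the vectors are nonnegative. Therefore $x_i\ge\theta\delta\ge4/b$ for $i\in S$.
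\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:poly}}]
Let $C$ be the polytope of Lemma \ref{lem:poly}, and fix $\mu$ and a method. For $(i,j)\in[k]\times[m]$, let
\[
\ell_{ij}(x)=2+j/m-bx_i.
\]
Declare each pair \emph{present} independently with probability $1/k$. Let $\cA$ consist of the functions $\ell_{ij}$ of the present pairs, and let $S$ be the set of their first indices. The expected number of present pairs is $m$, so $\Pr(|S|>8m)\le1/8$. When $|S|\le8m$, put $x^*=x^S$ and let $f$ be as in Lemma \ref{lem:f}.

For $j'<j$ one has $\ell_{ij'}\le\ell_{ij}-\tau$ everywhere. By the deletion rule, $f$ is unchanged if we keep only the largest present $j$ for each $i$. For this subfamily $\|A\|\le b$, so Lemma \ref{lem:f}(i) and \eqref{size} give property (a) of Definition \ref{def:hard}. By Lemma \ref{lem:poly}, all members of $\cA$ are at most $-1$ on $C\cap B(x^*,1-\eta)$. Hence Lemma \ref{lem:f}(ii) gives (b).

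To prove (c), we run the method against a simulated oracle, which is defined for every outcome of the presence variables. To \emph{inspect} a pair means to learn whether it is present. At a query $x$ with $\|x\|\ge7$, nothing is inspected. At a query with $\|x\|<7$, the oracle performs two steps.
\begin{enumerate}
\item It inspects new pairs in nonincreasing order of $\ell_{ij}(x)$, with ties broken in a fixed way, until it finds a present pair or runs out of pairs.
\item If it has found a present pair, of value $v'$, it inspects all remaining pairs with $\ell_{ij}(x)>v'-\tau$.
\end{enumerate}
In both cases it returns the value and gradient of $\phi_\cD$ at $x$, where $\cD$ corresponds to the present pairs inspected so far.

Given the seed and all earlier inspections, the uninspected pairs are still present independently with probability $1/k$. Thus step 1 makes at most $k$ inspections in expectation. The pairs in step 2 have values in $(v'-\tau,v']$, and there is at most one such pair for each $i$. The expected number of inspections during $T$ queries is therefore at most $2kT=km/16$. By Markov's inequality, the event
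\[
\mathcal E=\{|S|\le8m\text{ and fewer than }km/2\text{ pairs are inspected}\}
\]
has probability at least $3/4$.

Suppose that $\mathcal E$ occurs, and consider a query with $\|x\|<7$. Fewer than $49b^2\le k/2$ indices $i$ satisfy $bx_i>1$, so at least $km/2$ pairs have $\ell_{ij}(x)>1$. Not all of these are inspected, so step 1 ends at a present pair with $v'>1$. After step 2, every member of $\cA\setminus\cD$ has value at most $v'-\tau$. Hence Lemma \ref{lem:f}(iii) applies, as it also does when $\|x\|\ge7$.

By induction on the queries, on $\mathcal E$ the simulated run equals the true run on $f$, and $f>1$ at all $T$ queries. Finally, some outcome of the presence variables gives $\mathcal E$ conditional probability at least $3/4$. This outcome has $|S|\le8m$ and yields (c).
\end{proof}

\subsection{Proof of the main result in Subsection \ref{sec:alg}}\label{sec:pf2}

We use three lemmas. When discussing one iteration, we omit the superscript $t$ and mark updated quantities by $+$. Let $Q_i$ be the $i$th side of $Q$, and define
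\[
H=\{i:|g_i|>Kd_i\},\qquad H_1=\{i\in H:|g_i|>\lambda|x_i^*|/4\},\qquad E=\{i\in H_1:x_i^*\notin Q_i\}.
\]
We call the iteration \emph{regular} if $\|x^*_E\|\le\lambda$, and \emph{exceptional} otherwise.

\begin{lemma}\label{lem:basic}
At every iteration, $p>0$, $\sum_ip_i\le1$, and $0,z,x\in Q\subseteq B(0,2)$. If the method does not stop at this iteration, then
\[
\|g\|\le G,\qquad\|\bar g\|^2\le K,\qquad\|d_H\|\le\lambda/2,\qquad\langle\bar g,z-x^*\rangle\ge-2.
\]
\end{lemma}

\begin{proof}
Suppose that $p>0$ and $\sum_ip_i\le1$, as is the case initially. Clearly $0,z,x\in Q$, and all points of $Q$ have squared norm at most $\|z\|^2+\sum_ip_i\le2$. Taking for $y$ in \eqref{def-g} a suitable corner of $Q$ shows that the denominator is at least $1+\sum_i|\nabla_if(x)|d_i$. Thus $\|g\|\le G$ and $\sum_i|g_i|d_i\le1$. It follows from \eqref{update} that $p^+>0$ and $\sum_ip_i^+\le1$, which completes the induction. Moreover,
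\[
\|\bar g\|^2\le K\sum_i|g_i|d_i\le K,\qquad\|d_H\|^2\le\frac1K\sum_i|g_i|d_i\le\frac1K\le\frac{\lambda^2}4.
\]
Since $C$ and $Q$ are boxes containing $0$, we have $x^*_{H^c}\in C\cap B(0,2)$ and $z_{H^c}\in Q$. Therefore
\[
\langle\bar g,x^*-z\rangle=\langle g,x^*_{H^c}-w\rangle+\langle g,w-z_{H^c}\rangle\le1+\sum_i|g_i|d_i\le2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:reg}
If an iteration is regular and $f(x)>F^*+1$, then $\langle\bar g,z-x^*\rangle\ge\lambda/2$.
\end{lemma}

\begin{proof}
Let $\tilde x\in C$ agree with $z$ on $H_1$ and with $x^*$ elsewhere. Since $0,z\in Q$, we have $|z_i-x_i^*|\le2d_i$ on $H_1\setminus E$ and $|z_i-x^*_i|\le2d_i+|x^*_i|$ on $E$. Hence
\[
\|\tilde x-x^*\|\le2\|d_H\|+\|x_E^*\|\le2\lambda.
\]
Let $y$ attain the maximum in \eqref{def-g}, and put $u=(1-\lambda)\tilde x+\lambda y\in C$. Then $\|u-x^*\|\le2\lambda+3\lambda=\rho$. By \eqref{local} and convexity,
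\[
\lambda\le\tfrac12\le f(x)-f(u)\le\langle\nabla f(x),x-u\rangle=(1-\lambda)\langle\nabla f(x),z-\tilde x\rangle-\lambda\langle\nabla f(x),y-w\rangle.
\]
Rearranging and dividing by $1+\langle\nabla f(x),y-w\rangle$ gives $\langle g,z-\tilde x\rangle\ge\lambda$. Consequently,
\[
\langle\bar g,z-x^*\rangle=\langle g,z-\tilde x\rangle-\sum_{i\in H\setminus H_1}g_i(z_i-x_i^*)\ge\lambda-\frac\lambda4\|x^*\|\,\|z-x^*\|\ge\frac\lambda2.\qedhere
\]
\end{proof}

The double logarithm arises in the next lemma. An exceptional iteration essentially replaces $(x_i^*)^2/p_i$ by its square root on a set of coordinates that carries a fixed part of $\|x^*\|^2$.

\begin{lemma}\label{lem:exc}
Let $a=\log(16/(\beta\lambda))$ and $\bar\Psi=1+4a+\log(4a+4\log\Gamma)$. Among the first $T$ completed iterations, at most $\lambda T/24+4\bar\Psi/\lambda^2$ are exceptional.
\end{lemma}

\begin{proof}
We ignore coordinates with $x_i^*=0$, which never belong to $E$. Put $s_i=\log((x_i^*)^2/p_i)$, $\bar G=\max\{1,G\}$ and $\bar s=4a+4\log\bar G$. By \eqref{update}, $s_i^+\le s_i-\log(1-\beta)\le s_i+2\beta$ for every $i$.

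Let $i\in E$. Since $x^*\in C$ and $x_i^*\notin Q_i$, we have $|x_i^*|>\sqrt{p_i}$, and $Q_i$ contains the segment from $0$ to $\mathrm{sign}(x_i^*)\sqrt{p_i}$. Thus $s_i>0$ and $2d_i\ge\sqrt{p_i}$. Using $|g_i|>Kd_i$, $|g_i|>\lambda|x_i^*|/4$ and $\|g\|\le\bar G$ in \eqref{update}, we obtain
\[
p_i^+\ge3p_i,\qquad p_i^+\ge\frac{\beta\lambda}{16}|x_i^*|\sqrt{p_i},\qquad p_i^+\ge\frac{\beta\lambda^2(x_i^*)^2}{32\bar G^2}.
\]
These inequalities imply
\begin{equation}\label{s-drop}
s_i^+\le\min\{s_i-1,\ s_i/2+a,\ \bar s/2\}\qquad\forall i\in E.
\end{equation}

Let $\omega(r)=1$ on $[-1,4a]$, $\omega(r)=1/r$ on $(4a,\bar s]$, and $\omega(r)=0$ elsewhere. Since $a\ge1$, the function $\psi(s)=\int_{-\infty}^s\omega(r)\,dr$ is nonnegative, nondecreasing and $1$-Lipschitz. We claim that $\psi(s_i^+)\le\psi(s_i)-1/4$ for $i\in E$. If $s_i\le4a$, this follows from $s_i>0$ and $s_i^+\le s_i-1$. Otherwise, let $s'=\min\{s_i,\bar s\}\ge4a$. Then $s_i^+\le3s'/4$ by \eqref{s-drop}, and $\omega(r)\ge1/r$ on $[3s'/4,s']$. So $\psi$ decreases by at least $\log(4/3)>1/4$.

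Consider $\Psi=\sum_i(x_i^*)^2\psi(s_i)\ge0$. We have shown that
\[
\Psi^+\le\Psi+2\beta-\|x_E^*\|^2/4.
\]
Initially $s_i\le\log n$. Since $\psi$ is constant beyond $\bar s$ and $\min\{\log n,\bar s\}\le4a+4\log\Gamma$, the initial value of $\Psi$ is at most $\bar\Psi$. If $T'$ iterations are exceptional, then $\lambda^2T'/4\le\bar\Psi+2\beta T$. The lemma follows from $\beta=\lambda^3/192$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:box}}]
Suppose that $f(x^t)>F^*+1$ for $t=1,\dots,T$, so that the method has not stopped. Let $T'$ of these iterations be exceptional. Nonexpansiveness of the projection and Lemma \ref{lem:basic} give
\[
\|z^{t+1}-x^*\|^2\le\|z^t-x^*\|^2-2\gamma\langle\bar g^t,z^t-x^*\rangle+\gamma^2K.
\]
Summing over $t$ and applying Lemmas \ref{lem:basic} and \ref{lem:reg}, we get
\[
\frac{\lambda T}2-3T'\le\sum_{t=1}^T\langle\bar g^t,z^t-x^*\rangle\le\frac1{2\gamma}+\frac{\gamma KT}2=\frac K\lambda+\frac{\lambda T}4.
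\]
By Lemma \ref{lem:exc}, $3T'\le\lambda T/8+12\bar\Psi/\lambda^2$. Hence $T\le8K/\lambda^2+96\bar\Psi/\lambda^3$. The theorem follows because $\lambda=\rho/5$, $K=4608/\lambda^3$, and $\bar\Psi=\cO(\log(1/\lambda)+\log\log\Gamma)$.
\end{proof}

\subsection{Proof of the main result in Subsection \ref{sec:orth}}\label{sec:pf3}

The three factors in the lower bound have separate sources. A coordinate of $x^*$ of size $2\rho$ can be hidden in a chain of about $\log\log\Lambda$ nested sets. A unit vector has room for about $\rho^{-2}$ such coordinates. Finally, about $\rho^{-1}$ copies of this structure can be combined so that a false copy is recognized only after it has been fully explored.

Let $J$ be the largest integer with $2^{4\cdot16^J}\le\Lambda$. By the choice of $\Lambda_0$, we may assume that $J$ is as large as needed in terms of $\rho$. Set
\begin{gather*}
m=\Big\lfloor\frac1{10\rho}\Big\rfloor,\quad q=\Big\lfloor\frac1{8\rho^2}\Big\rfloor,\quad N=qJ,\quad M=m(N+1),\quad T=\lfloor M/8\rfloor,\quad\xi=\frac1{3N+3},\\
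n_j=2^{4^{2J-j}}\ \ (0\le j\le J),\qquad b=n_0,\qquad\tau=1/n_J.
\end{gather*}
Then $n_{j-1}=n_j^4$ and $n_0^4\le\Lambda$. For large $J$, we also have $T\ge c_2\rho^{-3}\log\log\Lambda$ with an absolute constant $c_2>0$.

Reserve the coordinates $1,\dots,m$. To each $i\in[m]$ assign a \emph{group} of $q$ blocks of $n_0$ further coordinates, with all blocks disjoint. This is possible because $m+mqn_0\le n_0^4\le n$ for large $J$. Independently in each block $U_0$, draw a chain $U_0\supset U_1\supset\dots\supset U_J$, where $U_j$ is a uniformly random $n_j$-element subset of $U_{j-1}$. List the sets $U_1,\dots,U_J$ of the blocks of group $i$, in this order and block after block, as $S_{i1},\dots,S_{iN}$. Put $S_{i,N+1}=\emptyset$.

For $i\in[m]$ and $k\in[N+1]$, draw independent offsets $o_{ik}$ uniformly from $[2+(3k-3)\xi,\,2+(3k-2)\xi]\subseteq[2,3]$. Define the \emph{pieces}
\[
\ell_0(x)=11-20\sum_{i=1}^mx_i,\qquad\ell_{ik}(x)=\frac{x_i}\rho-\frac{x(S_{ik})}{\rho^2}-o_{ik}.
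\]
Finally, draw $i^*\in[m]$ uniformly and independently, and let $\cA$ consist of all pieces except $\ell_{i^*,N+1}$. Let $x^*_{i^*}=1/\sqrt2$. In each block of group $i^*$, give the first coordinate of $U_J$ the value $1/\sqrt{2q}\ge2\rho$. All other coordinates of $x^*$ are zero, so $\|x^*\|=1$.

For large $J$, the gradients of all pieces have norm at most $\max\{20\sqrt m,\rho^{-1}+\rho^{-2}\sqrt{n_0}\}\le b$. We can thus define $f$ as in Lemma \ref{lem:f}.

\begin{lemma}\label{lem:orth}
For large $J$, every outcome of the construction satisfies (a) and (b) of Definition \ref{def:hard} with $C=\rr^n_+$. Moreover, at every $x\in\rr^n$, the largest of all $M+1$ pieces exceeds $1$.
\end{lemma}

\begin{proof}
Since $|\cA|=M$, the Lipschitz constant in Lemma \ref{lem:f}(i) is at most $(M+5)n_0^2n_J\le n_0^4\le L$. This proves (a).

Let $x\in\rr^n_+\cap B(x^*,\rho)$. Then $0.6\le x_{i^*}\le1$, so $\ell_0(x)\le-1$. For $i\ne i^*$, we have $x_i\le\rho$ and $x(S_{ik})\ge0$, so $\ell_{ik}(x)\le-1$. For $k\le N$, the set $S_{i^*k}$ contains a coordinate on which $x^*$ is at least $2\rho$. As $x\ge0$, this gives $x(S_{i^*k})\ge\rho$ and hence $\ell_{i^*k}(x)\le-2$. Now (b) follows from Lemma \ref{lem:f}(ii).

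For the last claim, note that $\ell_0(x)>1$ if $\sum_{i\le m}x_i<1/2$. Otherwise $x_i\ge1/(2m)\ge5\rho$ for some $i\le m$, and then $\ell_{i,N+1}(x)\ge2$.
\end{proof}

Fix a method. For each word $\sigma\in[m]^t$ with $0\le t<T$, define the \emph{run $\sigma$} as follows. Initially only $\ell_0$ is disclosed. At the $s$th query, for $s\le t$, disclose the first undisclosed piece $\ell_{\sigma_sk}$ of group $\sigma_s$, if there is one. Then answer with the value and gradient of $\phi_\cD$, where $\cD$ is the set of disclosed pieces. Let $x^\sigma$ be the $(t+1)$st query of this run. The indices of the disclosed pieces are determined by $\sigma$, and $x^\sigma$ is a function of these pieces and the seed.

\begin{lemma}\label{lem:hide}
For large $J$, the following holds with probability at least $7/8$. For every word $\sigma$ with $\|x^\sigma\|<7$,
\begin{enumerate}[label=(\roman*)]
\item $|x^\sigma(S_{ik})|\le\rho^2\xi/2$ for each piece $\ell_{ik}$ that is undisclosed in run $\sigma$;
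\item the values at $x^\sigma$ of any two distinct undisclosed pieces differ by at least $\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\sigma$, and condition on the seed and the disclosed pieces, with $\|x^\sigma\|<7$. Statement (i) is trivial for $k=N+1$. Otherwise $S_{ik}$ is a set $U_j$ of some chain, and none of $U_j,\dots,U_J$ has been disclosed. Conditionally also on $U_{j-1}$, it is a uniformly random $n_j$-element subset of $U_{j-1}$. Thus
\[
\mathbb E\,|x^\sigma(U_j)|\le\frac{n_j}{n_{j-1}}\sum_{l\in U_{j-1}}|x_l^\sigma|\le\frac{7n_j}{\sqrt{n_{j-1}}}=\frac7{n_j}\le7\tau.
\]
By Markov's inequality, (i) fails for this piece with probability at most $14\tau/(\rho^2\xi)$.

An undisclosed offset is uniform on an interval of length $\xi$, and is independent of $x^\sigma$, the sets and the other offsets. Hence (ii) fails for a given pair with probability at most $2\tau/\xi$.

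There are at most $Tm^T$ words, so the total failure probability is at most
\[
Tm^T(14M\rho^{-2}+M^2)\,\xi^{-1}\tau.
\]
For fixed $\rho$, the factor multiplying $\tau$ is $e^{\cO(J)}$, whereas $\tau=2^{-4^J}$. The bound is therefore at most $1/8$ once $J$ exceeds a threshold depending only on $\rho$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:orth}}]
(i) Consider the following simulated oracle. At each query, it compares the first undisclosed pieces of the groups, discloses one of largest value, and answers with $\phi_\cD$. Such a piece exists because $T<M$. For every outcome, each of the first $T$ queries equals $x^\sigma$, where $\sigma$ lists the groups chosen at the earlier queries.

The simulation does not involve $i^*$. During $T$ queries it discloses the last piece of at most $T/(N+1)\le m/8$ groups. So $\ell_{i^*,N+1}$ remains undisclosed with probability at least $7/8$. With probability at least $3/4$, both this event and the event of Lemma \ref{lem:hide} occur. Suppose that they do. Then $\cD\subseteq\cA$ throughout.

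Let $x$ be a query with $\|x\|<7$. If $\ell_{ik}$ and $\ell_{ik'}$ are undisclosed before this query and $k<k'$, then Lemma \ref{lem:hide}(i) gives
\[
\ell_{ik}(x)-\ell_{ik'}(x)\ge o_{ik'}-o_{ik}-\xi\ge\xi>0.
\]
Hence the oracle discloses the largest of all undisclosed pieces. By Lemma \ref{lem:hide}(ii), each remaining one is smaller by at least $\tau$. In particular, the largest of all pieces now belongs to $\cD$, and its value exceeds $1$ by Lemma \ref{lem:orth}. Thus Lemma \ref{lem:f}(iii) applies, as it also does when $\|x\|\ge7$.

By induction, the simulated run equals the true run on $f$, and $f>1$ at all $T$ queries. Averaging gives an outcome of the construction for which this has probability at least $3/4$ over the seed. Together with Lemma \ref{lem:orth}, this shows that $\rr^n_+$ is $T$-hard.

(ii) The lower bound follows from (i). For the upper bound, optimality of $x^*$ on $\rr^n_+$ gives $\nabla f(x^*)\ge0$. If $\nabla f(x^*)\ne0$, then $u=x^*+\rho\nabla f(x^*)/\|\nabla f(x^*)\|$ is feasible, and convexity and \eqref{local} yield $\rho\|\nabla f(x^*)\|\le f(u)-F^*\le1/2$. Therefore $G\le1/(2\rho)+3L$. If $\Lambda_0(1/\rho)\ge\max\{16,1/\rho\}$, then the quantity $\Gamma$ of Theorem \ref{thm:box} is at most $4\Lambda$. Enlarging $\Lambda_0$ so that also $\log\log\Lambda\ge\rho^{-2}$, we conclude from Theorem \ref{thm:box} that $\cO(\rho^{-3}\log\log\Lambda)$ queries suffice.
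\end{proof}

\section{Concluding remarks}\label{sec:end}

How far the bounds of \cite{LM} can be localized depends on the domain. Under \eqref{local}, with a fixed ratio $\rho/R\le1/10$ and in sufficiently high dimension, the global Lipschitz constant $L$ does not enter the complexity on $\rr^n$. It enters as $\log\log L$ on the orthant, and as $\sqrt L$ on suitable polytopes.

Two questions remain open. First, our bounds for the orthant match only when $\min\{n,LR^2/\eps\}$ is very large in terms of $R/\rho$, and we do not know whether the additive term $(R/\rho)^5$ in Theorem \ref{thm:box} is needed. Second, the polytope in Theorem \ref{thm:poly} has exponentially many vertices, and we do not know how to project onto it efficiently. Taking the vectors $u^S$ orthonormal makes it a simplex and preserves the bound $\Omega(\sqrt{LR^2/\eps})$, but the dimension becomes exponential in $T$. It would be interesting to know whether a polytope with polynomially many facets can force $n^{\Omega(1)}$ queries for a fixed ratio $\rho/R$.

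\end{document}
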